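\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Solve on Walks, Correct Globally:\\ Deep Graph Neural Networks without Neighbor Explosion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The output of an $L$-layer graph neural network (GNN) at a node depends on a neighborhood that can be exponentially large in $L$. Distributed methods therefore fetch exponentially many features, exchange embeddings once per layer, or drop edges and accept an error. We show that this choice can be avoided for stable networks on undirected graphs. For any network with mean or symmetrically normalized aggregation and $1$-Lipschitz layers, our algorithm, \emph{Solve on Walks, Correct Globally} (SWCG), computes the output from $(L/\eps)^{O(\log^2L)}$ queries per target node. Its root mean square error over the nodes is at most $\eps$ times the scale of the embeddings. The bound needs no smoothness and is independent of the width of the network and of the size, degrees and spectral gap of the graph. The earlier size-independent bounds known to us are exponential in $L$. The same method evaluates the network at all nodes in $O(\log L\log(L/\eps))$ rounds of balanced communication. With periodic averaging on $P$ machines, it trains smooth networks at rate $O(1/\sqrt{PT})$ in $T$ steps, with no residual error and no server that holds the graph. The symmetry of the edges is essential: on directed graphs we prove a lower bound of $2^{\Omega(\sqrt L)}$ queries.
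\end{abstract}

\section{Introduction}

When a graph is too large for one machine, a GNN has to be trained on pieces of it that are stored in different places. The pieces are not independent, since each layer reads the neighbors of a node and some of them lie across the partition. \citet{llcg} distinguish two ways of handling these edges. Fetching input features requires a number of nodes that grows exponentially with the depth $L$, an effect known as \emph{neighbor explosion}. Exchanging hidden embeddings requires a number of rounds that grows linearly with $L$. Their own method, LLCG, drops the cut edges on the local machines and repairs the resulting bias on a server. That server holds the whole graph and expands complete $L$-hop neighborhoods, so the exponential cost reappears there. The underlying question is whether an accurate method has to pay these costs at all.

Sampling does not obviously help. An average over neighbors must be estimated before the next nonlinearity is applied, and even two samples per layer produce $2^L$ nodes. For some networks an exponential cost is plainly necessary. On a large complete graph, $L$ linear layers of gain $\lambda>1$ multiply the mean feature by $\lambda^L$, so constant accuracy takes $\Omega(\lambda^{2L})$ samples. That cost comes from amplification. To isolate the cost of depth, one should consider \emph{stable} networks, whose layers do not amplify perturbations. Graph convolutional networks (GCNs) with spectrally normalized weights are the basic example.

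We show that stable networks on undirected graphs can be evaluated without exponential neighbor explosion. Our algorithm, SWCG, runs the entire network on a single random walk of length $O(L)$, with a fixed multiscale matrix in place of neighbor aggregation. It then uses the result to correct its current estimate of all layers at once. Each correction removes an $\Omega(1/\log L)$ fraction of the error, whatever the nonlinearities are. The depth of the sampling recursion thus falls from $L$ to $O(\log L\log(L/\eps))$.

This has three consequences. The output at a node can be estimated from $(L/\eps)^{O(\log^2L)}$ queries, with error measured in mean square over the nodes (Theorem~\ref{thm:query}). All outputs can be estimated in polylogarithmically many rounds (Theorem~\ref{thm:rounds}). Distributed training can proceed without a residual error and without a central copy of the graph (Theorem~\ref{thm:train}). We also show that the first result fails on directed graphs, and at a worst-case node of an undirected graph (Theorem~\ref{thm:lower}). It therefore cannot follow from any method that treats a GNN as a general nested expectation.

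\noindent\textbf{Related works.}
Two lines of work give guarantees for sampled GNNs.
(1) \emph{Methods without per-node state.} \citet{sato} show that neighbor sampling \citep{sage} needs $\tilde O(\eps^{-2L})$ queries, independently of the graph size. Multilevel Monte Carlo methods for nested expectations improve the dependence on $\eps$ \citep{syed,sun}. In particular, \citet{sen} obtain $O(\eps^{-2}\log^{2L-2}(1/\eps))$ samples for a fixed number $L$ of Lipschitz nestings, and also treat gradients. These bounds hold at every node, and the multilevel ones are better than ours when $L$ is fixed and $\eps\to0$. All are at least exponential in $L$. For the special case of optimal stopping, \citet{goldberg} obtain a cost polynomial in the horizon at fixed accuracy.
(2) \emph{Methods with stored embeddings.} Reusing old embeddings avoids the recursion \citep{vrgcn,gas,pipegcn,guo}, but requires a table that is kept current across the graph. For example, the convergence bound of \citet{guo} grows with the inverse of the probability that a node is sampled.

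For linear diagonally dominant systems, local solvers \citep{akp} and solvers of polylogarithmic depth \citep{peng} are known. Theorems~\ref{thm:query} and~\ref{thm:rounds} are nonlinear counterparts of these results. Several of our ingredients are borrowed. Computing on sampled walks appears in \citet{saint} and \citet{snake}, and the control variate is that of \citet{vrgcn}. The multiscale matrix is modeled on multilevel and auxiliary space preconditioners \citep{bpx,xu}, and its analysis uses the inequality behind Markov type~$2$ \citep{ball}. The correction is a step toward a separating hyperplane, as in \citet{solodov}. Samples are allocated as in multilevel Picard iteration \citep{mlp}. What is new is the proof that a single walk preconditions every stable nonlinear network on every undirected graph.

\section{Background and problem formulation}

\noindent\textbf{The network.}
Let $\mathcal G$ be an undirected graph with $N$ nodes, none isolated; self-loops are allowed. Let $(Af)(v)$ be the mean of $f$ over the neighbors of $v$. Each node has a \emph{record} containing its features $h^0_v$, its degree and its label. We consider networks with $L\ge2$ layers of the form
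\begin{equation}\label{eq:net}
h^\ell_v=\phi_{\ell,v}\big(h^{\ell-1}_v,\,(Ah^{\ell-1})(v)\big),\qquad \ell=1,\dots,L.
\end{equation}
The maps $\phi_{\ell,v}$ may depend on the parameters $\theta$ and on the record of $v$. We write $d$ for a bound on the widths and on the length of a record.

\noindent\textbf{Distributed access.}
The nodes are divided arbitrarily among $P$ machines. Each machine knows $\theta$ and the records and adjacency lists of its own nodes. A \emph{query} at a node returns either its record or a uniformly random neighbor. A query costs at most one request and one reply, so a bound on queries also bounds the traffic across any partition.

\noindent\textbf{All layers as one equation.}
Let $n$ be the power of two with $4L\le n<8L$, and put
\[
\gamma=\frac{n-1}{n+1},\qquad Q=\gamma A .
\]
A \emph{stack} is a list $m=(m^0,\dots,m^L)$ with one vector for each layer. Define $\Psi_v(m)=(g^0,\dots,g^L)$ by $g^0=h^0_v$ and $g^\ell=\phi_{\ell,v}(g^{\ell-1},m^{\ell-1}/\gamma)$. The true stacks $x^\star(v)=(h^0_v,\dots,h^L_v)$ satisfy
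\begin{equation}\label{eq:fixed}
x^\star(v)=\Psi_v\big((Qx^\star)(v)\big).
\end{equation}

\noindent\textbf{Limitations of layerwise evaluation.}
An ordinary forward pass iterates \eqref{eq:fixed} and fixes one more layer each time. Every iteration costs a round of communication, or a level of branching if neighbors are sampled. To reduce both costs we need an iteration that converges in far fewer than $L$ steps and can still be carried out by sampling.

\section{Proposed Algorithm: Solve on Walks, Correct Globally}

SWCG maintains an estimate $Z(v)$ of the pair $(x^\star(v),(Qx^\star)(v))$. It improves the estimate by a \emph{local solve} on a random walk, followed by a \emph{global correction}. Algorithm~\ref{alg} gives the details. Throughout, $\lg=\log_2$ and
\[
\eta=\frac1{16\lg n},\qquad K=\big\lceil 64\lg n\cdot\ln(6n^2/\eps^2)\big\rceil .
\]

\begin{algorithm}[h]
\caption{Solve on Walks, Correct Globally}\label{alg}
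\begin{algorithmic}[1]
\Function{Correct}{$v,Z$}
\State Draw $t\ge0$ with probability $(1-\gamma)\gamma^t$, and walk $t$ steps from $v$ to a node $v'$.
\State Draw $\iota$ uniformly from $\{1,\dots,n\}$ and set $v_\iota=v'$.
\State Complete $v_1,\dots,v_n$ by two independent random walks from $v_\iota$, one in each direction.
\State Obtain $(\tilde x_i,\tilde m_i)=Z(v_i)$ for $i=1,\dots,n$ by independent calls.
\State Solve \eqref{eq:walk} for $u=(u_1,\dots,u_n)$. \Comment{Local solve}
\State Put $a_{-1}=0$, \ $a_0=a_2=\dots=u_\iota$, \ $a_1=a_3=\dots=-(Su)_\iota$.
\State \Return $\frac{\eta}{1-\gamma}\,(a_t,a_{t-1})$ \Comment{Global correction}
\EndFunction
\Function{Estimate}{$v,k$}
\State For $0\le j<k$, let $\bar\xi_j$ be the mean of $16n^4\,4^{k-j}$ independent runs of
\Statex \hspace{4em}\textsc{Correct}$(v,\textsc{Estimate}(\cdot,j))$.
\State \Return $\sum_{j<k}\bar\xi_j$ \Comment{Zero when $k=0$}
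\EndFunction
\Ensure $\hat h_v$, the last layer of the first component of \textsc{Estimate}$(v,K)$.
\end{algorithmic}
\end{algorithm}

\subsection{Local solve on a random walk}

For $1\le j\le\lg n$, let $\Pi_j$ be the $n\times n$ matrix that averages a vector over consecutive blocks of length $2^j$, and let $\Pi_{\lg n+1}=0$. Put $\Delta_j=\Pi_j-\Pi_{j+1}$ and $F=\operatorname{diag}((-1)^i)$. Since $\sum_j\Delta_j=\Pi_1$ and $F\Pi_1F=I-\Pi_1$, the matrices $\Delta_j$ and $F\Delta_jF$ are mutually orthogonal projections with sum $I$. Define
\[
S=\sum_{j=1}^{\lg n}\frac{2^j-1}{2^j+1}\,\big(\Delta_j-F\Delta_jF\big).
\]
This matrix is symmetric and has operator norm $\gamma$. The local solve finds stacks $u_i$ such that
\begin{equation}\label{eq:walk}
\tilde x_i+u_i=\Psi_{v_i}\big(\tilde m_i+(Su)_i\big),\qquad i=1,\dots,n.
\end{equation}
Layer $\ell$ of the right side involves only lower layers of $u$. So \eqref{eq:walk} is solved by one forward pass on $n$ nodes, without communication.

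The choice of $S$ has a simple motivation. An eigenfunction of $A$ with eigenvalue near $1-2^{-j}$ varies along a walk on a time scale of about $2^j$ steps, and $S$ damps variation on that scale by about $2^{-j}$. The terms containing $F$ play the same role for negative eigenvalues.

\subsection{Global correction}

The local solve alone is not accurate. It does, however, identify a half-space that contains $x^\star$ and excludes the current estimate. The mean output of \textsc{Correct} is a step toward this half-space, in the inner product defined by $I-Q^2$. Computing that step requires the inverse of $I-Q^2$, and the initial walk of geometric length samples this inverse without bias. The correction is thus global in effect, although no machine sees the whole graph.

\section{Theoretical Analysis}

We first state our assumption, and then treat queries, rounds, training and lower bounds in turn. All proofs are in the appendix.

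\subsection{Notations and assumptions}

Let $|\cdot|$ be the Euclidean norm and $\pi(v)\propto\deg(v)$ the stationary distribution of the walk. Put $\|f\|^2=\sum_v\pi(v)|f(v)|^2$.

\begin{assumption}\label{ass}
For each layer there are $\lambda_\ell>0$ and $\alpha_\ell\in(0,1]$ such that, for all $v$ and all arguments,
\[
|\phi_{\ell,v}(a,b)-\phi_{\ell,v}(a',b')|\le\lambda_\ell\big((1-\alpha_\ell)|a-a'|+\alpha_\ell|b-b'|\big).
\]
\end{assumption}

Errors are measured against the scale
\[
R=\max_{0\le\ell\le L}\Lambda_\ell\|h^\ell\|,\qquad \Lambda_\ell=\prod_{k>\ell}\lambda_k .
\]
For a stable network, meaning that all $\lambda_\ell\le1$, we have $R\le\max_\ell\|h^\ell\|$. For a ReLU GCN without biases, $R=\|h^0\|\prod_\ell\|W_\ell\|_{\rm op}$. Assumption~\ref{ass} also covers GraphSAGE with mean aggregation, residual connections, and layers that reinject the input features. The algorithm does not need to know $\lambda_\ell$ or $\alpha_\ell$.

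Symmetric normalization \citep{kipf} reduces to \eqref{eq:net}. If $g_v=h_v/\sqrt{\deg(v)}$, then
\[
\sum_{u\sim v}\frac{h_u}{\sqrt{\deg(u)\deg(v)}}=\sqrt{\deg(v)}\,(Ag)(v).
\]
The layers for $g$ satisfy Assumption~\ref{ass} with the same constants, and $\|g\|^2$ is proportional to $\sum_v|h_v|^2$. For these networks, Theorems~\ref{thm:query}--\ref{thm:train} therefore hold with the \emph{uniform} distribution in place of $\pi$.

\subsection{Evaluation without neighbor explosion}

\begin{theorem}[Quasi-polynomial sampling]\label{thm:query}
Under Assumption~\ref{ass}, for every undirected graph and every $\eps\in(0,1)$, Algorithm~\ref{alg} satisfies
\[
\E\|\hat h-h^L\|^2\le\eps^2R^2 .
\]
For each target node, the expected number of queries is at most
\[
3\,(256n^5)^K=(L/\eps)^{O(\log^2L)},
\]
with an absolute constant in the exponent. The queries do not depend on the records, the layer maps or $\theta$.
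\end{theorem}

In particular, a stable network is evaluated to accuracy $1/\mathrm{poly}(L)$ from $\exp(O(\log^3L))$ queries. The expected running time obeys a bound of the same form, multiplied by $d$ plus the time for one layer evaluation. For a network that is not stable, absolute error $\eps<R$ costs $(LR/\eps)^{O(\log^2L)}$ queries. The complete-graph example in the introduction shows that $\Omega(R^2/\eps^2)$ can be necessary. Hence the cost can be exponential in $L$ only if $R/\eps$ is nearly so.

\subsection{Evaluation in polylogarithmically many rounds}

When all outputs are wanted, the estimates can be stored instead of recomputed. In one round, any machine may send messages to any other. We charge each message to the nodes on whose behalf it is sent and received.

\begin{theorem}[Few rounds]\label{thm:rounds}
Under Assumption~\ref{ass}, estimates with $\E\|\hat h-h^L\|^2\le\eps^2R^2$ can be computed at all nodes in $O(\log L\log(L/\eps))$ expected rounds. Each message contains $O(Ld)$ numbers or node identifiers. In expectation there are $N\,\mathrm{poly}(L/\eps)$ messages, and node $v$ sends or receives at most $\deg(v)\,\mathrm{poly}(L/\eps)$ of them.
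\end{theorem}

The last bound says that the traffic of a machine is controlled by its own share of the edges, for every partition and any number of machines. The saving in rounds does not come from gathering the graph in one place.

\subsection{Distributed training without residual error}

Let the loss $f_v(\theta)$ be a $1$-Lipschitz function of $h^L_v(\theta)$, determined by the record of $v$. The objective is $\cL(\theta)=\E_{v\sim\nu}f_v(\theta)$, where $\nu$ is the distribution of the training nodes. Put $\chi=\max_v\nu(v)/\pi(v)$. If $\nu$ is uniform on all nodes, then $\chi=1$ for symmetric normalization, and $\chi$ is the ratio of average to minimum degree for mean aggregation.

A \emph{sample} is a node $v\sim\nu$, together with the random choices and query answers of one run of Algorithm~\ref{alg} at $v$. A sample gives an estimate $\hat f_v(\theta)$ for every $\theta$, with no further access to the graph.

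\begin{theorem}[Training]\label{thm:train}
Suppose that Assumption~\ref{ass} holds at every $\theta\in\Theta$, with scale at most $R$, where $R\ge1$.

(a) Let $\Theta$ be finite, let the loss function take values in $[0,1]$, and let $\eps,\delta\in(0,1)$. There is a set of samples, fetched once with $(LR\chi/\eps)^{O(\log^2L)}\ln(2|\Theta|/\delta)$ expected queries, whose average loss $\hat\cL$ satisfies $\max_\Theta|\hat\cL-\cL|\le\eps$ with probability at least $1-\delta$.

(b) Let $\Theta=\mathbb R^{d_\theta}$. Suppose that each $\nabla f_v$ is $\beta$-Lipschitz with $\beta\ge1$, that $\E_\nu|\nabla f_v-\nabla\cL|^2\le\sigma^2$, and that $T\ge4\beta^2P^3$. There is a gradient estimator using $(LR\chi\beta d_\theta T)^{O(\log^2L)}$ expected queries with the following property. If $P$ machines run SGD from $\theta^0$ with step size $\sqrt{P/T}$, and average their models every $\lfloor\sqrt T/(2\beta P^{3/2})\rfloor$ steps, then their mean iterates satisfy
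\[
\frac1T\sum_{t=0}^{T-1}\E|\nabla\cL(\bar\theta^t)|^2\le\frac{2(\cL(\theta^0)-\inf\cL)+18\beta(\sigma^2+1)+10}{\sqrt{PT}} .
\]
\end{theorem}

Part (a) covers ReLU networks, and $\Theta$ may consist of all stable parameter vectors of a given floating-point precision. After one phase of communication, any optimizer can be run on $\hat\cL$ over $\Theta$, and a minimizer of $\hat\cL$ is $2\eps$-optimal on the full graph. Part (b) has the rate sought by \citet{llcg}. It has neither of the residual terms, due to cut edges and to neighbor sampling, in their bound for periodic averaging.

\subsection{Why undirected graphs and average error are needed}

\begin{theorem}[Lower bound]\label{thm:lower}
There is $c>0$ such that, for every sufficiently large $L$, some network $h^\ell=\phi_\ell(Ah^{\ell-1})$ has the following properties. Its maps $\phi_\ell$ are $1$-Lipschitz and the same at every node. Its features and embeddings lie in the unit ball. Each of the following tasks requires $2^{c\sqrt L}$ expected queries in the worst case:
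\begin{enumerate}
\item[(i)] achieving $\E\|\hat h-h^L\|^2\le c^2/L$ on strongly connected directed graphs, where $A$ averages over out-neighbors and $\pi$ is its stationary distribution;
\item[(ii)] achieving $\E|\hat h_v-h^L_v|^2\le c^2$ at a prescribed node $v$ of an undirected graph.
\end{enumerate}
\end{theorem}

At the accuracy in (i), Theorem~\ref{thm:query} uses $\exp(O(\log^3L))$ queries on undirected graphs. The hard network is extremely wide. This suffices for the separation, because Theorem~\ref{thm:query} is independent of width.

\section{Concluding Remarks}

On undirected graphs, a stable GNN can be evaluated and trained with a number of queries that is quasi-polynomial in its depth, and evaluated in a number of rounds that is polylogarithmic. These are complexity results. The constants are large, and we do not claim a practical speedup at the depths in current use. The analysis does not cover attention or max aggregation, and it gives no privacy guarantee. Whether $\mathrm{poly}(L/\eps)$ queries suffice remains open.

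\appendix

\section{Proof of Theorem~\ref{thm:query}}

We state four lemmas, deduce the theorem, and then prove the lemmas.

\subsection{Useful lemmas}

Put $\alpha_{L+1}=1$. From now on, stacks carry the Euclidean norm
\[
|m|^2=\sum_{\ell=0}^L\alpha_{\ell+1}\gamma^{2\ell}\Lambda_\ell^2\,|m^\ell|^2 ,
\]
and the squared norm of a pair of stacks is the sum of their squared norms.

\begin{lemma}\label{lem:stack}
Every $\Psi_v$ is $1$-Lipschitz in this norm.
\end{lemma}

Let $\cH$ be the space of stack-valued functions on the nodes, with norm $\|\cdot\|$. Since the graph is undirected, $A$ is self-adjoint on $\cH$ with spectrum in $[-1,1]$. Put $D=I-Q^2$ and $\|f\|_D^2=\langle f,Df\rangle$. From $1-\gamma^2\ge1/n$ we get
\begin{equation}\label{eq:gap}
I/n\preceq D\preceq I,\qquad I/n\preceq I-S^2 .
\end{equation}

Let $v_1,\dots,v_n$ be a stationary random walk, on a probability space that may carry additional independent randomness. For random lists $u=(u_1,\dots,u_n)$ of stacks, put $\|u\|^2=\frac1n\sum_i\E|u_i|^2$. Matrices of size $n\times n$ act on the index $i$. The map $Jf=(f(v_i))_{i\le n}$ is an isometry from $\cH$ into this space. Its adjoint is
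\[
(J^*u)(v)=\E[u_\iota\mid v_\iota=v],
\]
where $\iota$ is an independent uniform index. By reversibility, lines 3--4 of Algorithm~\ref{alg} sample $(\iota,v_1,\dots,v_n)$ conditionally on $v_\iota=v'$.

The next lemma is the sense in which $S$ on a walk imitates $Q$ on the graph.

\begin{lemma}\label{lem:spec}
For all $f\in\cH$, \ $\big\|(I-S^2)^{-1/2}(Jf-SJQf)\big\|^2\le4\lg n\,\|f\|_D^2$.
\end{lemma}

It follows that one correction makes progress, even from a noisy estimate.

\begin{lemma}\label{lem:step}
Let $x\in\cH$, and let $Z$ be a possibly randomized routine with $V=\E\|Z-(x,Qx)\|^2<\infty$. Let $\xi=\textsc{Correct}(\cdot,Z)$. Then there are $\delta\in\cH$ and $U\ge0$ such that $\E\xi=(\delta,Q\delta)$, \ $\E\|\xi\|^2\le2\eta^2n^3U$, and
\[
\|x^\star-x-\delta\|_D^2+\frac\eta4U\le\Big(1-\frac\eta2\Big)\|x^\star-x\|_D^2+8\eta nV .
\]
\end{lemma}

The last lemma controls the accumulated sampling noise. Put $\rho=1-\eta/4$.

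\begin{lemma}\label{lem:rec}
Suppose that $\cE_k,U_k,V_k\ge0$ and $M_{kj}>0$ satisfy
\[
\cE_{k+1}+\frac\eta4U_k\le\Big(1-\frac\eta2\Big)\cE_k+8\eta nV_k\qquad(0\le k<K),
\]
\[
V_k\le\sum_{j<k}\frac{2\eta^2n^3U_j}{M_{kj}},\qquad
\sum_{j<k}\frac{\rho^{j-k}}{M_{kj}}\le\frac1{16n^4}\qquad(0\le k\le K).
\]
Then $\cE_k\le\rho^k\cE_0$ and $V_k\le\rho^k\cE_0/(32n)$ for all $k\le K$.
\end{lemma}

\subsection{Main proof of Theorem~\ref{thm:query}}\label{sec:main}

\noindent\textbf{Error.}
Let $Z_k=\textsc{Estimate}(\cdot,k)$ and $x_0=0$. Suppose inductively that $Z_k$ has mean $(x_k,Qx_k)$ and finite variance $V_k=\E\|Z_k-(x_k,Qx_k)\|^2$. Apply Lemma~\ref{lem:step} to $x_k$ and $Z_k$, obtaining $\delta_k$ and $U_k$, and set $x_{k+1}=x_k+\delta_k$. Then $Z_{k+1}$ has finite variance and mean $\sum_{j\le k}(\delta_j,Q\delta_j)=(x_{k+1},Qx_{k+1})$, so the induction continues.

Take $\cE_k=\|x^\star-x_k\|_D^2$ and $M_{kj}=16n^44^{k-j}$. The first hypothesis of Lemma~\ref{lem:rec} comes from Lemma~\ref{lem:step}. The second holds because the runs are independent. The third holds because $\rho\ge1/2$. By \eqref{eq:gap}, the first component $X$ of $Z_K$ therefore satisfies
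\begin{equation}\label{eq:final}
\E\|X-x^\star\|^2\le2n\cE_K+2V_K\le3n\rho^K\|x^\star\|^2 .
\end{equation}
We have $\|x^\star\|^2\le(L+1)R^2\le nR^2/2$. The last layer has weight $\gamma^{2L}\ge(1-2L/n)^2\ge1/4$ in the squared norm. Hence
\[
\E\|\hat h-h^L\|^2\le6n^2e^{-\eta K/4}R^2\le\eps^2R^2 .
\]

\noindent\textbf{Cost.}
A run of \textsc{Correct} calls $Z$ at $n$ nodes and makes $t+(n-1)+n$ queries of its own, which is at most $3n$ in expectation. The expected cost $C_k$ of $Z_k$ thus satisfies $C_0=0$ and
\[
C_k\le\sum_{j<k}16n^5\,4^{k-j}(3+C_j).
\]
Put $B=256n^5$. If $k\ge1$ and $3+C_j\le3B^j$ for all $j<k$, then $C_k\le48n^5B^k\cdot8/B=\frac32B^k$, so $3+C_k\le3B^k$. This proves the query bound. The queried nodes are determined by the random walks alone. \qed

\subsection{Proof of Lemma~\ref{lem:stack}}

Let $g=\Psi_v(m)$ and $\bar g=\Psi_v(\bar m)$. Put $a_\ell=\gamma^\ell\Lambda_\ell|g^\ell-\bar g^\ell|$ and $b_\ell=\gamma^\ell\Lambda_\ell|m^\ell-\bar m^\ell|$, so that $a_0=0$. Since $\lambda_\ell\Lambda_\ell=\Lambda_{\ell-1}$ and $\gamma\le1$, Assumption~\ref{ass} gives $a_\ell\le(1-\alpha_\ell)a_{\ell-1}+\alpha_\ell b_{\ell-1}$. By convexity,
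\[
a_\ell^2\le(1-\alpha_\ell)a_{\ell-1}^2+\alpha_\ell b_{\ell-1}^2 .
\]
Summing over $\ell$ yields $\sum_{\ell=1}^L\alpha_{\ell+1}a_\ell^2\le\sum_{\ell=0}^{L-1}\alpha_{\ell+1}b_\ell^2$. \qed

\subsection{Proof of Lemma~\ref{lem:spec}}

\noindent\textbf{Reduction to a scalar inequality.}
Write $p=\lg n$. Reversibility gives $\E\langle f(v_i),g(v_k)\rangle=\langle f,A^{|i-k|}g\rangle$. Hence different eigenspaces of $A$ contribute no cross terms to either side, and we may assume $Af=\mu f$ and $\|f\|=1$. Put $q=\gamma\mu$ and $\Gamma_\mu=(\mu^{|i-k|})_{i,k\le n}$. This matrix is positive semidefinite, being the covariance of a stationary $\pm1$ Markov chain. We must show that
\[
\tfrac1n\tr\big(\Gamma_\mu(I-qS)^2(I-S^2)^{-1}\big)\le4p\,(1-q^2).
\]
For $|s|<1$, put $a=\frac{1-s}{1+s}$ and $b=b(\mu)=\frac{1-q}{1+q}$. Then
\[
\frac{(1-qs)^2}{1-s^2}=\frac{1-q^2}4\Big(2+\frac ab+\frac ba\Big).
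\]
The eigenvalue of $S$ on the range of $\Delta_j$ has $a=2^{-j}$, and the one on the range of $F\Delta_jF$ has $a=2^j$. Define
\[
\omega_j(\mu)=\tfrac1n\tr(\Gamma_\mu\Delta_j),\qquad
W(\mu)=\sum_{j=1}^p2^{-j}\omega_j(\mu)+\sum_{j=1}^p2^j\omega_j(-\mu).
\]
Since $F\Gamma_\mu F=\Gamma_{-\mu}$ and $b(-\mu)=1/b(\mu)$, the normalized trace above equals
\[
\frac{1-q^2}4\Big(2+\frac{W(\mu)}{b(\mu)}+\frac{W(-\mu)}{b(-\mu)}\Big).
\]
As $(2+14p)/4\le4p$, it suffices to prove $W(\mu)\le7p\,b(\mu)$ on $[-1,1]$. By continuity we may assume $\mu>-1$.

We use $b\ge1/n$ and $1-\mu\le2b$. The second inequality is immediate for $\mu\ge0$, and follows from $b\ge1$ for $\mu<0$. We also use
\[
c_j(\mu)=\tfrac1n\tr(\Gamma_\mu\Pi_j)=4^{-j}\sum_{i,k\le2^j}\mu^{|i-k|},
\]
which satisfies $0\le\omega_j(\mu)\le c_j(\mu)\le1$.

\noindent\textbf{The first sum.}
From $1-\mu^k\le k(1-\mu)$ we get $\omega_j(\mu)\le1-c_{j+1}(\mu)\le2^{j+1}(1-\mu)$ for $j<p$. The first sum in $W(\mu)$ is therefore at most $2(p-1)(1-\mu)+1/n\le4pb$.

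\noindent\textbf{The second sum.}
Put $r=\frac{1-\mu}{1+\mu}$. Summing the geometric series, and using that $2^j$ is even,
\[
2^j\omega_j(-\mu)\le2^jc_j(-\mu)=r+\frac{2\mu\,(1-\mu^{2^j})}{2^j(1+\mu)^2}.
\]
If $\mu\ge0$, this is at most $(1-\mu)+\frac12(1-\mu)\le3b$. If $\mu<0$, it is at most $r$, and also at most $2^j\le n$. In that case $b=\frac{nr+1}{n+r}\ge\frac12\min(n,r)$, so it is at most $2b$. The second sum is therefore at most $3pb$. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

Run lines 5--6 of Algorithm~\ref{alg} on a stationary walk. Write $\tilde x=Jx+\zeta$ and $\tilde m=JQx+\zeta'$, so that $\|\zeta\|^2+\|\zeta'\|^2=V$. Put $e=x^\star-x$. Subtracting \eqref{eq:fixed} from \eqref{eq:walk} and applying Lemma~\ref{lem:stack} gives, for every realization and every $i$,
\begin{equation}\label{eq:nonexp}
|(u+\zeta-Je)_i|\le|(Su+\zeta'-JQe)_i| .
\end{equation}
Since $S$ has norm less than one, this shows in particular that $\|u\|<\infty$. Define
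\[
U=\langle u,(I-S^2)u\rangle,\qquad w=J^*u-QJ^*Su,\qquad\delta=\eta D^{-1}w .
\]

\noindent\textbf{Moments of the output.}
Let $y_t=J^*u$ for even $t$ and $y_t=-J^*Su$ for odd $t$. Given $t$ and $v'$, the mean of $a_t$ is $y_t(v')$, and for $t\ge1$ the mean of $a_{t-1}$ is $y_{t-1}(v')$. The first component of $\E\xi$ is thus
\[
\eta\sum_{t\ge0}Q^ty_t=\eta\sum_{k\ge0}Q^{2k}w=\delta ,
\]
and the second is $\eta\sum_{t\ge1}Q^ty_{t-1}=Q\delta$. If $v\sim\pi$, then $v'\sim\pi$ independently of $t$. Using $1/(1-\gamma)\le n$ and \eqref{eq:gap},
\[
\E\|\xi\|^2\le\eta^2n^2(\|u\|^2+\|Su\|^2)\le2\eta^2n^3U .
\]

\noindent\textbf{The step points toward $x^\star$.}
Put $\cE=\|e\|_D^2$. By \eqref{eq:nonexp}, $\|u-Je\|-\|Su-JQe\|\le\sqrt{2V}$. Multiplying by the sum of the two norms and using \eqref{eq:gap},
\[
\|u-Je\|^2-\|Su-JQe\|^2\le2\sqrt{2V}\,(\|u\|+\|e\|)\le2\sqrt{2nV}\,(\sqrt U+\sqrt{\cE})\le\frac{U+\cE}2+8nV .
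\]
Since $J$ is an isometry, the left side equals $U+\cE-2\langle e,w\rangle$. Therefore
\begin{equation}\label{eq:dir}
2\langle e,w\rangle\ge\frac{U+\cE}2-8nV .
\end{equation}

\noindent\textbf{The step is not too long.}
For every $f\in\cH$, Cauchy--Schwarz and Lemma~\ref{lem:spec} give
\[
\langle f,w\rangle=\langle Jf-SJQf,\,u\rangle\le\sqrt{4\lg n}\;\|f\|_D\sqrt U .
\]
Taking $f=D^{-1}w$ yields $\langle w,D^{-1}w\rangle\le4U\lg n=U/(4\eta)$. Together with \eqref{eq:dir},
\[
\|e-\delta\|_D^2=\cE-2\eta\langle e,w\rangle+\eta^2\langle w,D^{-1}w\rangle
\le\Big(1-\frac\eta2\Big)\cE-\frac\eta4U+8\eta nV ,
\]
which is the claim. \qed

\subsection{Proof of Lemma~\ref{lem:rec}}

Suppose that $\cE_k\le\rho^k\cE_0$ and that $\eta U_j/4\le\rho^j\cE_0$ for all $j<k$. This is true for $k=0$. Since $\eta\le1/16$,
\[
V_k\le8\eta n^3\rho^k\cE_0\sum_{j<k}\frac{\rho^{j-k}}{M_{kj}}\le\frac{\rho^k\cE_0}{32n}.
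\]
If $k<K$, then $\cE_{k+1}+\eta U_k/4\le(1-\eta/2+\eta/4)\rho^k\cE_0=\rho^{k+1}\cE_0$, which continues the induction. \qed

\section{Proof of Theorem~\ref{thm:rounds}}

Each node stores a pair $Z_k(v)$, starting from $Z_0=0$. Let $Z_{k+1}(v)$ be $Z_k(v)$ plus the mean of $M=\lceil16n^4K\rho^{-K}\rceil$ runs of \textsc{Correct}$(v,Z_k)$. A call to $Z_k$ now reads the stored value. Since $\rho^{-K}\le e^{\eta K/2}\le2(6n^2/\eps^2)^2$, we have $M=\mathrm{poly}(L/\eps)$. The $KM$ runs use independent randomness. Within one run, different target nodes may share randomness.

\noindent\textbf{Error.}
Put $x_0=0$. Condition on the first $k$ iterations, apply Lemma~\ref{lem:step} to $x_k$ and the table $Z_k$, and set $x_{k+1}=x_k+\delta_k$. At each node, $Z_k-(x_k,Qx_k)$ is a martingale in $k$. Each of its increments is a mean of $M$ conditionally independent centered terms. So the expectations of $\|x^\star-x_k\|_D^2$, $U_k$ and $\|Z_k-(x_k,Qx_k)\|^2$ satisfy the hypotheses of Lemma~\ref{lem:rec} with $M_{kj}=M$. This gives \eqref{eq:final}, and the error bound follows as in Section~\ref{sec:main}.

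\noindent\textbf{Communication.}
We generate the walks for all runs in advance, in parallel. Within a run, all nodes use the same $t$ and $\iota$. For each of the $t+n-1$ steps of the run, every node draws an independent random neighbor, which defines a random map on the nodes. Each position $v_i$ is the image of the target $v$ under a composition of these maps. For each fixed $v$, the positions have the joint law required by \textsc{Correct}.

The steps form two chains: the initial $t$ steps followed by either arm of the walk. We compute the compositions over all $O((t+n)^2)$ intervals of these chains by doubling. To compose two known maps, each node asks its image under the first for that node's image under the second. This takes $O(\log(n+\max t))$ rounds. By Jensen's inequality the expectation of this number is $O(\log(KMn))=O(\log(L/\eps))$. Each of the $K$ iterations then takes two rounds, in which every node requests the records and stored pairs along its walks.

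All requests come in batches in which every node $v$ contacts the endpoint of a random walk from $v$ of some common length $s$. The expected number of batches is $\mathrm{poly}(L/\eps)$. In one batch, the expected number of requests to a node $z$ is
\[
\sum_vA^s(v,z)=\sum_v\frac{\deg(z)}{\deg(v)}A^s(z,v)\le\deg(z).
\]
Each request has one reply, so the message bounds follow. \qed

\section{Proof of Theorem~\ref{thm:train}}

Consider a sample drawn with accuracy parameter $\eps'$. By Theorem~\ref{thm:query} and $\nu\le\chi\pi$, for each fixed $\theta$,
\begin{equation}\label{eq:loss}
\E|\hat f_v(\theta)-f_v(\theta)|^2\le\chi R^2\eps'^2 .
\end{equation}

\noindent\textbf{Part (a).}
Take $\eps'=\eps/(2R\sqrt\chi)$ and $\lceil2\eps^{-2}\ln(2|\Theta|/\delta)\rceil$ independent samples. By \eqref{eq:loss}, the bias of $\hat\cL(\theta)$ is at most $\eps/2$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every $\hat\cL(\theta)$ is within $\eps/2$ of its mean.

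\noindent\textbf{Part (b).}
Put $\zeta=(PT)^{-1/4}$ and $\mu=\zeta/(\beta\sqrt{d_\theta})$, and choose $\eps'$ so that $\sqrt\chi R\eps'=\zeta^2/(4\beta d_\theta)$. From one fresh sample, form the vector $g$ with coordinates
\[
g_i=\big(\hat f_v(\theta+\mu e_i)-\hat f_v(\theta)\big)/\mu .
\]
Theorem~\ref{thm:query} gives the stated number of queries. By smoothness and \eqref{eq:loss}, the root mean square of $g_i-\partial_if_v(\theta)$ is at most $\beta\mu/2+2\sqrt\chi R\eps'/\mu=\zeta/\sqrt{d_\theta}$. Hence $\E|g-\nabla f_v(\theta)|^2\le\zeta^2$. As an estimator of $\nabla\cL(\theta)$, the vector $g$ has bias at most $\zeta$ and variance at most $\bar\sigma^2=2\sigma^2+2$.

The rest is the usual analysis of periodic averaging \citep[cf.][]{yu}. Let $s$ be the step size and $\tau$ the period, so that $\beta s\tau\le1/(2P)$. Let $Y$ be the largest root mean square distance between two local models at a common step $t\le T$. Split the difference of their updates since the last averaging into gradients, biases and martingale noise. This gives
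\[
Y\le\beta s\tau Y+2s\tau\zeta+s\bar\sigma\sqrt{2\tau},
\qquad\text{so}\qquad
\beta^2Y^2\le8\zeta^2+8\beta s\bar\sigma^2/P .
\]
Let $G^t$ be the conditional mean of the average of the $P$ estimators at step $t$. The mean square distance of the local models from $\bar\theta^t$ is at most $Y^2/2$, so $\E|G^t-\nabla\cL(\bar\theta^t)|^2\le\beta^2Y^2+2\zeta^2$. Smoothness, $\beta s\le1$ and independence across machines give
\[
\E\cL(\bar\theta^{t+1})\le\E\cL(\bar\theta^t)-\frac s2\E|\nabla\cL(\bar\theta^t)|^2+\frac s2\E|G^t-\nabla\cL(\bar\theta^t)|^2+\frac{\beta s^2\bar\sigma^2}{2P}.
\]
Summing over $t$ bounds the average squared gradient by
\[
\frac{2(\cL(\theta^0)-\inf\cL)}{sT}+\frac{9\beta s\bar\sigma^2}P+10\zeta^2 .
\]
Substituting $s$, $\bar\sigma$ and $\zeta$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We build a tree in stages. Each stage hides a symbol from any single descendant, while $1$-Lipschitz layers can still recover the symbol with little loss of scale. The recovery uses $k$ rotations by an angle of order $1/k$, each losing only $O(1/k^2)$. This is the mechanism of interaction-free measurement \citep{kwiat}.

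\subsection{Useful lemma}

\begin{lemma}\label{lem:stage}
For every sufficiently large $k$ there is $\tau\in(0,1]$, with $\tau=1-O(1/k)$, such that the following holds for every $q\ge2$. There are finite sets of states $\Omega_0,\dots,\Omega_{k+1}$, with $\Omega_{k+1}=\{1,\dots,q\}$, and maps $f_j$ from $\Omega_j$ to Euclidean unit balls. For $j\ge1$, each state of $\Omega_j$ has a list of children in $\Omega_{j-1}$, whose length depends only on $j$. Moreover:
\begin{enumerate}
\item[(a)] The values of $f_0$ are unit vectors with nonnegative inner products, and $f_{k+1}(s)=\tau e_s$ with $e_1,\dots,e_q$ orthonormal.
\item[(b)] If $m_j(\omega)$ is the mean of $f_{j-1}$ over the children of $\omega$, then $|f_j(\omega)-f_j(\omega')|\le|m_j(\omega)-m_j(\omega')|$.
\item[(c)] From any $s\in\Omega_{k+1}$, a descent through uniformly random children ends at a uniform element of $\Omega_0$.
\end{enumerate}
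\end{lemma}

\subsection{Main proof of Theorem~\ref{thm:lower}}

\noindent\textbf{The network.}
Let $k$ be the largest integer with $k(k+1)\le L$. Stack $k$ stages from Lemma~\ref{lem:stage}. The top stage has $q=2$, and the symbols of each lower stage are the elements of $\Omega_0$ of the stage above it. Multiply the embeddings of the $i$-th stage from the bottom by $\tau^{i-1}$. Where two stages meet, use the embedding of the upper stage. By (a), this replaces vectors at mutual distance $\sqrt2\tau^i$ by vectors at distance at most $\sqrt2\tau^i$, so (b) still holds.

By (b), each layer is a well-defined $1$-Lipschitz map on the finite set of its possible inputs. A $1$-Lipschitz map from a subset of one Euclidean space to another extends to a $1$-Lipschitz map on the whole space \citep{kirszbraun}. Let $\phi_\ell$ be such an extension, followed by projection onto the unit ball.

\noindent\textbf{The tree.}
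Give the root a state $s\in\{1,2\}$. Recursively, assign to the children of each node the listed child states, in an independent uniformly random order. The shape of the tree is fixed. Leaves carry their embeddings as features, and all other features are zero. To reach depth exactly $L$, add a path above the root whose layers are the projection onto the unit ball, and call its top node the root. With edges directed toward the leaves, the output at the root is $\tau^ke_s$, and $\tau^k$ is bounded below by a positive absolute constant.

\noindent\textbf{Few leaves reveal nothing.}
We claim that below a node at the top of the $i$-th stage, any fixed set of fewer than $2^i$ leaves has features whose joint law does not depend on the state of that node. For $i=0$, where the node is itself a leaf, the set is empty. For $i\ge1$, consider the descendants at the bottom of the stage. Their subtrees are independent given their states. At most one of them contains $2^{i-1}$ or more of the chosen leaves. By induction, the chosen leaves under every other descendant have a law that does not depend on its state. The exceptional descendant has a uniform state by (c). This proves the claim.

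Consequently, every transcript of fewer than $2^k$ adaptive queries has the same probability for $s=1$ and $s=2$. Suppose that an algorithm has root mean square error at most $\tau^k/10$ at the root, and expected cost at most $2^k/10$. Rounding its output identifies $s$ except with probability $1/50$. Stopping it before query number $2^k$ adds at most $1/10$ to this probability. This is a contradiction.

\noindent\textbf{The two tasks.}
For (i), add an edge from every leaf to the root. The output at the root is unchanged, the graph is strongly connected, and the root has stationary mass $1/(L+1)$. So the guarantee in (i) implies mean square error at most $2c^2$ at the root.

For (ii), recursively replace each child subtree by $B$ identical copies, and forget the orientations. Queries to this tree can be simulated on the original one. The parent of an internal node has weight at most $1/B$ in that node's aggregation. By induction on $\ell$, the layer-$\ell$ embedding of a node at height $\ell$ changes by at most $2\ell/B$. Taking $c$ small and $B\ge2L/c$ proves both statements, since $k=\Theta(\sqrt L)$. \qed

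\subsection{Proof of Lemma~\ref{lem:stage}}

\noindent\textbf{States.}
Let $a_1,\dots,a_k\in\{\pm1\}^q$, and write $a_j^{-s}$ for $a_j$ without its coordinate $s$. Put
\[
\Omega_0=\{(a_1,\dots,a_k)\},\qquad\Omega_j=\{(s,a_j^{-s},a_{j+1},\dots,a_k)\}\quad(1\le j\le k).
\]
The children of $s\in\Omega_{k+1}$ run over all values of $a_k^{-s}$. For $2\le j\le k$, the children of a state in $\Omega_j$ run over all values of the missing bit $a_{j,s}$ and of $a_{j-1}^{-s}$. The children of a state in $\Omega_1$ run over $a_{1,s}$ and omit $s$. A random descent draws every bit once, independently and uniformly. This proves (c).

\noindent\textbf{One rotation.}
Let $\psi(\alpha)=(\cos\alpha,\sin\alpha)^{\otimes2}$, so that $\langle\psi(\alpha),\psi(\alpha')\rangle=\cos^2(\alpha-\alpha')$. Let $\delta$ be the angle $180^\circ/(k+5)$ and put $\vartheta_j=j\delta/2$. Let $\bar\psi=\frac12(\psi(\delta)+\psi(-\delta))$ and $\kappa=|\bar\psi|$. Then $\kappa^2=\cos^4\delta+\sin^4\delta$, so $\kappa\ge\cos^2\delta$. We claim that
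\begin{equation}\label{eq:rot}
0\le\langle\bar\psi,\psi(\pm(\vartheta_{j-1}+\delta))\rangle\le\kappa\cos^2\vartheta_j\qquad(1\le j\le k).
\end{equation}
Put $\alpha=\vartheta_{j-1}+\delta\in[\delta,90^\circ-2\delta]$. The inner product equals
\[
\cos^2\alpha\cos^2\delta+\sin^2\alpha\sin^2\delta\le\kappa\,(\cos^2\alpha+\sin^2\alpha\tan^2\delta).
\]
Since $\vartheta_j=\alpha-\delta/2$, for small $\delta$ we have
\[
\cos^2\vartheta_j-\cos^2\alpha=2\sin(\alpha-\tfrac\delta4)\cos(\alpha-\tfrac\delta4)\sin\tfrac\delta2
\ge\tfrac32\sin\alpha\,\sin2\delta\,\sin\tfrac\delta2\ge\sin^2\alpha\tan^2\delta .
\]
This proves \eqref{eq:rot}.

\noindent\textbf{Embeddings.}
Let $z_j(a,s)$ be the tensor product over $t=1,\dots,q$ whose factor is $\psi(a_t\delta)$ for $t=s$, and $\psi(a_t(\vartheta_{j-1}+\delta))$ for $t\ne s$. With $e_{(\cdot)}$ denoting orthonormal vectors indexed by tuples, define
\[
f_{j-1}=\kappa^{j-1}\,e_{(a_{j+1},\dots,a_k)}\otimes z_j(a_j,s)\quad(1\le j\le k),\qquad f_k=f_{k+1}=\tau e_s,
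\]
where $\tau=\kappa^k(1-\cos^4\vartheta_k)^{1/2}$. Since $\vartheta_0=0$, the vector $f_0$ does not depend on $s$, so it is defined on $\Omega_0$. Since $\vartheta_k=90^\circ-5\delta/2$, we have $\tau=1-O(1/k)$. Part (a) is now immediate.

\noindent\textbf{Distances.}
For $1\le j\le k$, the mean $m_j$ is obtained from $f_{j-1}$ by replacing the factor at $t=s$ with $\bar\psi$. So $|m_j|=\kappa^j$. Call $(a_{j+1},\dots,a_k)$ the tail of a state in $\Omega_j$. If two states have the same tail and symbols $s\ne s'$, applying \eqref{eq:rot} to the factors at $s$ and $s'$ gives
\begin{equation}\label{eq:ip}
\langle m_j,m_j'\rangle\le\kappa^{2j}\cos^4\vartheta_j .
\end{equation}
For $j<k$ we also have $|f_j|=\kappa^j$, so (b) amounts to $\langle f_j,f_j'\rangle\ge\langle m_j,m_j'\rangle$. There are three cases.
\begin{itemize}
\item If the tails differ, the right side is zero and the left side is nonnegative.
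\item If the tails and symbols agree, then $f_j=f_j'$.
\item If the tails agree and the symbols differ, the left side equals $\kappa^{2j}\cos^4\vartheta_j$, and \eqref{eq:ip} applies.
\end{itemize}
For $j=k$, \eqref{eq:ip} gives $|m_k-m_k'|^2\ge2\tau^2$ whenever $s\ne s'$, which is (b). For $j=k+1$ we have $m_{k+1}=f_{k+1}$. \qed

\end{document}
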